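# Optimal multilevel bases of unmodified nodal functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilevel nodal basis (BPX) preconditioner uses every nodal function of every level. It is optimal but redundant. The hierarchical basis keeps just enough of these functions to form a basis, and it is not optimal in two or more dimensions. This paper shows that the redundancy is not needed. Consider a model elliptic Dirichlet problem in dimension $d\ge2$, discretized by linear elements on nested quasi-uniform triangulations with geometrically decreasing mesh size. Then the multilevel nodal functions contain a basis whose diagonally scaled stiffness matrix has a uniformly bounded condition number.

More precisely, suppose that $q<n$ of the $n$ hierarchical basis functions may be exchanged for other nodal functions. The best attainable condition number is of order $(1+\log\frac n{q+1})^2$ for $d=2$ and $(\frac n{q+1})^{1-2/d}$ for $d\ge3$. Adding $q$ functions instead of exchanging them does not improve this order. The bases constructed here reproduce the coarse space at every $r$th level, for a fixed $r$. Under midpoint refinement, no uniformly conditioned basis of nodal functions can reproduce it at every level.

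**Key words.** BPX preconditioner, finite elements, frame, hierarchical basis, multigrid, Riesz basis, space decomposition, subspace correction

**AMS subject classifications.** 65N55, 65N30, 65F08, 42C15

## 1. Introduction

We consider the equation

$$Au=f \tag{1.1}$$

obtained by discretizing a second-order elliptic problem in the finest of the nested linear finite element spaces $\mathcal M_0\subset\cdots\subset\mathcal M_J=\mathcal V$. The meshes are quasi-uniform, the finest has size $h$, and $n=\dim\mathcal V$.

Xu [15, §6] treats two preconditioners for (1.1) side by side. Both correct the error along nodal functions of the spaces $\mathcal M_k$. The BPX preconditioner uses all of these functions and has a bounded condition number. The hierarchical basis preconditioner uses $n$ of them, one for each node. Its condition number grows like $|\log h|^2$ for $d=2$ and like $h^{2-d}$ for $d\ge3$. Xu points to the redundant overlap of the spaces as an advantage of the first method, and observes in [15, Remark 6.1] that the second comes from the first by deleting columns of the transfer matrices.

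This suggests a question. *Is the loss caused by deleting so many columns, or by deleting the wrong ones?* In other words, do the multilevel nodal functions contain a basis that is uniformly stable in $H^1$?

We show that they do, and that such a basis can be very close to the hierarchical one. For $t\ge1$ put

$$\Phi_d(t)=\begin{cases}(1+\log t)^2,& d=2,\\ t^{1-2/d},& d\ge3.\end{cases} \tag{1.2}$$

For $0\le q<n$, exchanging at most $q$ hierarchical functions gives a basis with condition number of order $\Phi_d(n/(q+1))$ (Theorem 5.2). This order is the best possible, even among redundant families with at most $q$ nonhierarchical members (Theorem 6.2). The case $q=0$ is the classical estimate. If $q$ is any fixed positive fraction of $n$, the condition number is bounded independently of $h$.

The idea is as follows. Evaluation at a coarse node annihilates all finer hierarchical functions, and this functional is unbounded on $H^1$. That is the source of the instability. We instead remove $N$ fine nodal functions near the node and insert $N-1$ slightly coarser ones, arranged along a chain. The functional that annihilates the new family is a signed combination of $N$ point values. The points can be placed so that its weights sum to one and are all $O(1/N)$. Repeating this on finer levels spreads the point evaluation into a bounded functional.

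The construction works on groups of several levels at a time. For midpoint refinement this is unavoidable, for an arithmetic reason (Theorem 6.3).

Our results concern orders of magnitude. The constants in the general construction are large, and we do not claim that the resulting methods are faster than BPX in practice. Locally refined meshes are not considered.

Section 2 fixes the setting. Section 3 gives a stability criterion and an explicit example in the plane. The chains are constructed in §4 and the bases in §5, and §6 contains the lower bounds. Related work is discussed in the comments that close the sections.

## 2. Preliminaries

**2.1. Multilevel spaces.** Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polyhedron. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and

$$(u,v)_A=\int_\Omega a\nabla u\cdot\nabla v,$$

where $a$ is smooth and positive on $\bar\Omega$.

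Let $\mathcal T_0,\mathcal T_1,\ldots$ be nested conforming triangulations, and let $h_k=\rho^k$ with $0<\rho<1$. We assume throughout that each simplex of $\mathcal T_k$ has diameter at most $C_1h_k$ and contains a ball of radius $c_1h_k$. The set of interior vertices of $\mathcal T_k$ is $\mathcal N_k$, and we assume $\mathcal N_0\neq\emptyset$. The nodal functions $\phi_{k,x}$, $x\in\mathcal N_k$, span the linear finite element space $\mathcal M_k\subset H_0^1(\Omega)$. We denote by $Q_k$ the $L^2$ projection onto $\mathcal M_k$ and by $I_k$ the nodal interpolant. For $k<0$ we set $\mathcal N_k=\emptyset$ and $Q_k=0$. The operator in (1.1) is given by $(Au,v)=(u,v)_A$ on $\mathcal V=\mathcal M_J$.

The symbols $\lesssim$, $\gtrsim$ and $\eqsim$ hide constants that may depend on $\Omega,a,\rho,c_1,C_1$, and on the parameters $s$ and $r$ where these occur. They never depend on a level, on the choice of nodal functions, or on the integers $p$ and $q$ below.

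We have $n_k=\#\mathcal N_k\eqsim h_k^{-d}$, and we write $n=n_J$. For a finite set $X$ let $|v|_X^2=\sum_{x\in X}v(x)^2$, and abbreviate $|v|_k=|v|_{\mathcal N_k}$. Then

$$\|v\|^2\eqsim h_k^d|v|_k^2\qquad\forall v\in\mathcal M_k. \tag{2.1}$$

For $0<s\le1$ define

$$\|v\|_s^2=\sum_{k\ge0}h_k^{-2s}\|(Q_k-Q_{k-1})v\|^2 .$$

The basic norm equivalence of multilevel theory (see [10] or [15, Proposition 8.6]) states that

$$\|v\|_1\eqsim\|v\|_A\qquad\forall v\in H_0^1(\Omega). \tag{2.2}$$

Hence $\|\cdot\|_s$ is an equivalent norm on the interpolation space $\mathcal H^s=[L^2(\Omega),H_0^1(\Omega)]_s$.

If $v=\sum_lv_l$ with $v_l\in\mathcal M_l$, then $h_k^{-s}\|(Q_k-Q_{k-1})v\|\le\sum_{l\ge k}\rho^{s(l-k)}h_l^{-s}\|v_l\|$. Young's convolution inequality therefore gives

$$\Big\|\sum_lv_l\Big\|_s^2\lesssim\sum_lh_l^{-2s}\|v_l\|^2. \tag{2.3}$$

**2.2. Subspace corrections based on a selection.** A *selection* is a sequence $\Sigma=(\Sigma_0,\ldots,\Sigma_J)$ with $\Sigma_k\subset\mathcal N_k$. It determines the subspaces

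$$\mathcal V_k=\operatorname{span}\{\phi_{k,x}:x\in\Sigma_k\}.$$

We call $\Sigma$ *spanning* if $\sum_k\mathcal V_k=\mathcal V$, and a *basis* if moreover $\sum_k\#\Sigma_k=n$.

BPX corresponds to $\Sigma_k=\mathcal N_k$, and the hierarchical basis to $\Sigma_k=\mathcal N_k\setminus\mathcal N_{k-1}$. The hierarchical function of a node $z$ is $\psi_z=\phi_{k(z),z}$, where $k(z)$ is the first level containing $z$. The number of nonhierarchical members of $\Sigma$ is

$$q(\Sigma)=\sum_k\#(\Sigma_k\cap\mathcal N_{k-1}).$$

Thus a basis $\Sigma$ arises from the hierarchical basis by $q(\Sigma)$ exchanges.

For a spanning selection, let $K(\Sigma)$ be the least constant such that every $v\in\mathcal V$ can be written as $v=\sum_kv_k$, $v_k\in\mathcal V_k$, with

$$\sum_kh_k^{-2}\|v_k\|^2\le K(\Sigma)\|v\|_A^2. \tag{2.4}$$

By (2.2) and (2.3), $K(\Sigma)\gtrsim1$.

Let $A_k$ be the restriction of $A$ to $\mathcal V_k$ and $P_k$ the $A$-orthogonal projection onto $\mathcal V_k$. Let $R_k$ be symmetric positive definite subspace solvers with

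$$(R_k^{-1}v,v)\eqsim h_k^{-2}\|v\|^2\qquad\forall v\in\mathcal V_k. \tag{2.5}$$

The Jacobi and symmetric Gauss–Seidel methods on the nodes $\Sigma_k$ are examples. With $T_k=R_kA_kP_k$, the parallel subspace correction preconditioner $B$ and the error operator $E$ of successive subspace correction are given by

$$BA=\sum_kT_k,\qquad E=(I-T_J)\cdots(I-T_0).$$

If $\Sigma$ is a basis and the $R_k$ are Jacobi solvers, then $\kappa(BA)$ is the condition number of the diagonally scaled stiffness matrix in that basis.

**Lemma 2.1.** *Let $\Sigma$ be spanning and assume* (2.5). *Then $\kappa(BA)\eqsim K(\Sigma)$. If $\omega_1=\max_k\lambda_{\max}(R_kA_k)<2$, then also*

$$1-\|E\|_A^2\gtrsim\frac{2-\omega_1}{K(\Sigma)} .$$

*Proof.* Let $K_0$ and $K_1$ be the best constants in [15, (4.2), (4.3)]. It is shown in [15, §4.1] that

$$\lambda_{\min}(BA)=K_0^{-1},\qquad\lambda_{\max}(BA)\le K_1,\qquad\|E\|_A^2\le1-\frac{2-\omega_1}{K_0(1+K_1)^2}.$$

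By (2.5), $K_0\eqsim K(\Sigma)$ and $h_k^{-2}\|T_ku\|^2\eqsim(T_ku,u)_A$. The strengthened Cauchy–Schwarz inequality [15, Lemma 6.1] and the inverse inequality give

$$|(u,v)_A|\lesssim\rho^{|i-j|/2}h_i^{-1}\|u\|\,h_j^{-1}\|v\|\qquad\forall u\in\mathcal M_i,\ v\in\mathcal M_j,$$

so $K_1\lesssim1$. Finally, a selected function $\phi$ of level $k$ satisfies $(B^{-1}\phi,\phi)\le(R_k^{-1}\phi,\phi)\lesssim\|\phi\|_A^2$, so $\lambda_{\max}(BA)\gtrsim1$. □

*Bibliographic comments.* The hierarchical basis method is due to Yserentant [17] and its successive version to Bank, Dupont, and Yserentant [1]. For $d=3$ see Ong [9]. The BPX preconditioner was introduced in [3], and its optimality in general is due to Oswald; see [10]. Griebel [7] regards the nodal functions of all levels as a single generating system, as we do here. Combinations of the two preconditioners were proposed by Xu and Qin [16].

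## 3. Stability of direct decompositions

We group the levels into blocks of length $r$ and put $\eta=\rho^r$.

**3.1. A criterion.** Suppose that for every $\ell\ge0$ we are given a projection $\pi_\ell$ of $\mathcal M_{(\ell+1)r}$ onto $\mathcal M_{\ell r}$. We make two assumptions.

(A1) The kernel of $\pi_\ell$ has a basis $\Psi_{\ell+1}$ of nodal functions with levels in $(\ell r,(\ell+1)r]$. The coefficient vector of any $w\in\ker\pi_\ell$ in this basis has Euclidean norm $\lesssim|w|_{(\ell+1)r}$.

(A2) There are a number $\theta>0$ and an integer $p\ge0$ such that, for $\ell<m$,

$$|\pi_\ell\pi_{\ell+1}\cdots\pi_{m-1}v|_{\ell r}\lesssim\theta^{(m-\ell-p)_+}|v|_{mr}\qquad\forall v\in\mathcal M_{mr}.$$

Let $\Psi_0$ be the nodal basis of $\mathcal M_0$ and let $L=\lfloor J/r\rfloor$. The families $\Psi_0,\ldots,\Psi_L$, together with the hierarchical functions of the levels $Lr+1,\ldots,J$, form a basis of $\mathcal V$. We call it the *associated basis*.

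**Lemma 3.1.** *Let $0<s\le1$, and assume* (A1) *and* (A2) *with a fixed $\theta<\eta^{d/2-s}$. Then the coefficients $c_{k,x}$ of any $v\in\mathcal V$ in the associated basis satisfy*

$$\|v\|_s^2\lesssim\sum_{k,x}h_k^{d-2s}c_{k,x}^2\lesssim\Lambda^2\|v\|_s^2,\qquad\Lambda=\sum_{t=0}^p\eta^{-t(d/2-s)} . \tag{3.1}$$

*In particular, if $s=1$, then $K(\Sigma)\lesssim\Lambda^2$ for this basis.*

*Proof.* The first inequality follows from (2.1) and (2.3).

For the second, assume first that $J=Lr$. Put $\Pi_\ell=\pi_\ell\cdots\pi_{L-1}$, $\Pi_L=I$, and $\pi_{-1}=0$. The component of $v$ in $\operatorname{span}\Psi_\ell$ is $w_\ell=(I-\pi_{\ell-1})\Pi_\ell v$. Write $v=\sum_{m=0}^Lv_m$ with $v_m=(Q_{mr}-Q_{(m-1)r})v$, so that

$$\sum_mh_{mr}^{-2s}\|v_m\|^2\lesssim\|v\|_s^2.$$

The terms with $m<\ell$ do not contribute to $w_\ell$. For $m\ge\ell$ we have $\Pi_\ell v_m=\pi_\ell\cdots\pi_{m-1}v_m$. By (A2) and (2.1), the $\pi_\ell$ are uniformly bounded in $L^2$, and

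$$h_{\ell r}^{-s}\|w_\ell\|\lesssim\sum_{m\ge\ell}\epsilon_{m-\ell}\,h_{mr}^{-s}\|v_m\|,\qquad\epsilon_t=\eta^{-t(d/2-s)}\theta^{(t-p)_+}.$$

For $t\ge p$ the sequence $\epsilon_t$ is geometric with ratio $\theta\eta^{s-d/2}<1$. Hence $\sum_t\epsilon_t\lesssim\Lambda$, and Young's inequality gives

$$\sum_\ell h_{\ell r}^{-2s}\|w_\ell\|^2\lesssim\Lambda^2\|v\|_s^2.$$

Now (3.1) follows from (A1) and (2.1).

For general $J$, let $e=v-Q_{Lr}v$. Since $J-Lr<r$, we have $h_J^{-s}\|e\|\lesssim\|v\|_s$ and $\|I_ke\|\lesssim\|e\|$ for $Lr\le k\le J$. The components of $v$ on the last levels are $(I_k-I_{k-1})v=(I_k-I_{k-1})e$, so they satisfy the required bound. What remains of $v$ is $I_{Lr}v=Q_{Lr}v+I_{Lr}e$. It satisfies $\|I_{Lr}v\|_s\lesssim\|v\|_s$, and the first case applies to it. □

The hierarchical basis satisfies (A2) with $\theta=1$. For $d=2$ and $s=1$ any $\theta<1$ suffices, and this can be achieved by hand.

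**3.2. An example in the plane.** Let $d=2$, let each triangle be refined into four by joining the midpoints of its edges, and take $r=3$. We define sets $Z_\ell\subset\mathcal N_{3\ell}$, beginning with $Z_0=\emptyset$.

Suppose that each $z\in Z_\ell$ has been given a triangle $\tau_z\in\mathcal T_{3\ell}$ with interior vertices $z,x_1,x_2$, and that these triangles have no vertices in common. We obtain $Z_{\ell+1}$ from $\mathcal N_{3\ell}$ by replacing each triple $z,x_1,x_2$ with

$$y_1=\tfrac78z+\tfrac18x_1,\qquad y_2=\tfrac78z+\tfrac18x_2,\qquad y_3=\tfrac12x_1+\tfrac12x_2 .$$

Apart from the adjacent pairs $y_1,y_2$, the points of $Z_{\ell+1}$ are at least seven edges of $\mathcal T_{3\ell+3}$ away from each other and from the boundary. So triangles for the next step exist. For a pair, choose one triangle outside $\tau_z$ and one inside, with an edge leading from $y_1$ toward $x_1$ and from $y_2$ toward $x_2$, respectively.

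Let $\pi_\ell v\in\mathcal M_{3\ell}$ interpolate $v$ on $Z_{\ell+1}$. This is well defined because $y_1,y_2,y_3$ are not collinear, and $|\pi_\ell v|_{3\ell}\lesssim|v|_{Z_{\ell+1}}$. The kernel is spanned by the functions $\phi_{3\ell+3,x}$ with $x\notin Z_{\ell+1}$, so (A1) holds. For $z\in Z_\ell$,

$$(\pi_\ell v)(z)=\tfrac47v(y_1)+\tfrac47v(y_2)-\tfrac17v(y_3).$$

Therefore $|\pi_\ell v|_{Z_\ell}^2\le\frac{33}{49}|v|_{Z_{\ell+1}}^2$, and (A2) holds with $p=0$ and $\theta=\sqrt{33}/7$. By Lemma 3.1, the functions

$$\phi_{3\ell,x},\qquad x\in\mathcal N_{3\ell}\setminus Z_\ell,\quad\ell\ge0,$$

form a Riesz basis of $H_0^1(\Omega)$.

*Bibliographic comments.* Deriving stability from bounds for products of projections is a standard technique; see Dahmen [5] and Vassilevski and Wang [14]. Lemma 3.1 is a version of it that keeps track of the delay $p$.

## 4. Chains of nodal functions

For $d\ge3$, Lemma 3.1 requires $\theta$ to be smaller than a positive power of $\eta$. We shall obtain $\theta\le C\eta^{d/2}$ with $C$ independent of $r$, for all $d\ge2$ and all meshes of §2.1. The constants $c_2,C_2,c_3,r_0$ of this section depend only on $d,\rho,c_1,C_1$.

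**4.1. Chains.** Distinct nodes $z_0,\ldots,z_N\in\mathcal N_i$ form a *chordless path* if $z_l$ and $z_m$ are joined by an edge of $\mathcal T_i$ exactly when $|l-m|=1$. Such a path can visit a fixed fraction of the nodes in a ball.

**Lemma 4.1.** *There are $c_2,C_2>0$ with the following property. If $D\subset\Omega$ is an open ball of radius $R\ge C_2h_i$ and $1\le N\le c_2(R/h_i)^d$, then there is a chordless path $z_0,\ldots,z_N$ in $\mathcal N_i$ with $\operatorname{supp}\phi_{i,z_m}\subset D$ for all $m$.*

*Proof.* Let $H=C_1h_i$. If $C_2$ is large, then $R>4H$, and the concentric ball of radius $R/2$ contains a cubic array of $M$ points of the lattice $4H\mathbb Z^d$, with $M\ge8$ and $M\gtrsim(R/H)^d$. Traverse the array row by row, so that consecutive points are lattice neighbors. This gives a polygonal curve $\Gamma$ with segments $e_1,\ldots,e_{M-1}$. If $|l-m|\ge2$, then $e_l$ and $e_m$ are disjoint lattice edges, so their distance is at least $4H$.

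Let $G$ be the subgraph of the mesh induced by the vertices of all simplices of $\mathcal T_i$ that meet $\Gamma$. It is connected, because $\Gamma$ is connected and intersecting simplices share a vertex. Label each vertex $z$ of $G$ with an index $m$ such that $\operatorname{dist}(z,e_m)\le H$. The labels of adjacent vertices differ by at most one, since their segments are at most $3H$ apart.

A vertex of a simplex containing the first point of $\Gamma$ has label at most $2$. A vertex of a simplex containing the last point has label at least $M-2$. A shortest path in $G$ between these two vertices is chordless and has at least $M-4\ge M/2$ edges. The supports of its nodal functions lie within $2H$ of $\Gamma$, hence in $D$. Take an initial part of this path. □

The next lemma is the heart of the construction, and it is where $d\ge2$ is essential.

**Lemma 4.2.** *There is an integer $r_0\ge1$ with the following property. Let $z_0,\ldots,z_N$ be a path as in Lemma* 4.1, *with $N$ even. Then there are distinct nodes $y_1,\ldots,y_N\in\mathcal N_{i+r_0}\cap D$ and a functional*

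$$\mu(v)=\sum_{m=1}^N\lambda_mv(y_m),\qquad\sum_{m=1}^N\lambda_m=1,\qquad|\lambda_m|\le\frac5N, \tag{4.1}$$

*that annihilates the functions $\phi_{i,z_1},\ldots,\phi_{i,z_{N-1}}$. Conversely, if $\mu(v)=0$, then exactly one linear combination of these functions agrees with $v$ at $y_1,\ldots,y_N$. Its coefficient vector has norm at most $C(N)|v|_{\{y_1,\ldots,y_N\}}$.*

We call these $N-1$ functions the *links* of the chain and the $y_m$ its *points*.

*Proof.* Choose $\tau_m\in\mathcal T_i$ having $z_{m-1}$ and $z_m$ as vertices. Since the path is chordless, no other $z_l$ is a vertex of $\tau_m$. In particular the $\tau_m$ are distinct. We shall choose $y_m$ in the interior of $\tau_m$. Write

$$\alpha_m=\phi_{i,z_{m-1}}(y_m),\qquad\beta_m=\phi_{i,z_m}(y_m).$$

Then $\mu$ annihilates the links if and only if

$$\lambda_m\beta_m+\lambda_{m+1}\alpha_{m+1}=0,\qquad1\le m<N. \tag{4.2}$$

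The weights must therefore alternate in sign. We make the positive ones about twice as large as the negative ones. The points are chosen one after another, so that each corrects the rounding error of its predecessor.

Let $t_m=\frac18$ for odd $m$ and $t_m=\frac14$ for even $m$, and put $g_0=1$. Suppose that $g_{m-1}\in[0.9,1.1]$ has been defined. Consider the point of $\tau_m$ whose barycentric coordinates at $z_{m-1}$ and $z_m$ are $t_mg_{m-1}$ and $t_m$, and whose other $d-1$ coordinates are equal. All its coordinates are at least $1/(10d)$.

Let $y_m$ be a nearest vertex of $\mathcal T_{i+r_0}$. Passing to $y_m$ changes each coordinate by at most $C_1\rho^{r_0}/(2c_1)$. We fix $r_0$ so that this is at most $0.04/(10d)$. Then $y_m$ is interior to $\tau_m$, and

$$0.96\le\frac{\alpha_m}{t_mg_{m-1}}\le1.04,\qquad0.96\le\frac{\beta_m}{t_m}\le1.04 .$$

Put $b_m=g_{m-1}/\alpha_m$ and $g_m=b_m\beta_m$. Then $g_m\in[0.96/1.04,\,1.04/0.96]\subset[0.9,1.1]$, so the process continues.

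We have $7.6\le b_m\le8.4$ for odd $m$ and $0<b_m\le4.2$ for even $m$. Hence

$$b=\sum_{m=1}^N(-1)^{m+1}b_m\ge1.7N,$$

and $\lambda_m=(-1)^{m+1}b_m/b$ satisfies (4.1). It satisfies (4.2) because $b_m\beta_m=g_m=b_{m+1}\alpha_{m+1}$.

Finally, the combination of links with coefficients $\xi_1,\ldots,\xi_{N-1}$ has the value $\alpha_m\xi_{m-1}+\beta_m\xi_m$ at $y_m$, where $\xi_0=\xi_N=0$. Since $\beta_m\ge0.12$ and $\alpha_m\le1$, forward substitution bounds $\xi$ in terms of these values. So the $N-1$ vectors of values of the links are independent, and they span the hyperplane $\lambda^\perp\subset\mathbb R^N$. □

*Remark* 4.1. For the refinement of §3.2 no rounding is needed. Take $y_m$ with coordinates $(\frac14,\frac14,\frac12)$ for odd $m$ and $(\frac12,\frac12,0)$ for even $m$. The weights are then proportional to $2,-1,2,-1,\ldots$.

**4.2. The exchange step.** Call $X\subset\mathcal N_k$ *closed* if each $x\in X$ is a vertex of some $\tau_x\in\mathcal T_k$ whose vertices all lie in $X\cup\partial\Omega$. Every subset of $\mathcal N_k$ is contained in a closed set at most $d+1$ times as large: choose one simplex at each of its nodes and take all interior vertices of these simplices.

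**Proposition 4.3.** *There is $c_3>0$ such that, for every sufficiently large $r$, there is an integer $N$ with*

$$\tfrac12c_3\eta^{-d}\le N\le\frac{\eta^{-d}}{2(d+1)} \tag{4.3}$$

*and the following property. For every $k\ge0$ and every closed $X\subset\mathcal N_k$, there are a set $Y\subset\mathcal N_{k+r}\setminus\mathcal N_k$ with $\#Y=N\,\#X$ and a projection $\pi$ of $\mathcal M_{k+r}$ onto $\mathcal M_k$ such that:*

(i) *$\pi v=v$ on $\mathcal N_k\setminus X$, and $|\pi v|_X\le10N^{-1/2}|v|_Y$.*

(ii) *The kernel of $\pi$ has a basis $\Psi$ of nodal functions with levels in $(k,k+r]$. The coefficient vector of any $w\in\ker\pi$ has norm $\lesssim|w|_{k+r}$.*

(iii) *The number of nonhierarchical members of $\Psi$ is $\lesssim\#X$.*

*Proof.* Put $j=k+r$ and $i=j-r_0$, where $r>r_0$. Let $\nu$ bound the number of vertices equal or adjacent to a given vertex in any of the meshes, and let $\sigma=1/(10\nu)$.

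*The chains.* For $x\in X$, take an open ball of radius $c_1h_k$ in $\tau_x$ and shrink it toward $x$ by the factor $\sigma$. The resulting ball $D_x$ lies in the interior of $\tau_x$. On it $\phi_{k,x}\ge1-\sigma$, and all other nodal functions of level $k$ are at most $\sigma$. In particular the balls $D_x$ are disjoint. Let

$$c_3=\min\{c_2(\sigma c_1\rho^{r_0})^d,\ 1/(2d+2)\},$$

and let $N$ be the largest even integer not exceeding $c_3\eta^{-d}$. For large $r$, (4.3) holds and Lemmas 4.1 and 4.2 apply in each $D_x$. They give a chain with links of level $i$, points in $\mathcal N_j$, and a functional $\mu_x$. Let $Y$ be the set of all points of these chains.

*The projection.* Since $X$ is closed, every $u\in\mathcal M_k$ satisfies

$$\mu_x(u)=\sum_{x'\in X}G_{xx'}u(x'),\qquad G_{xx'}=\mu_x(\phi_{k,x'}).$$

By (4.1), the entries of $G-I$ are at most $5\sigma$ in absolute value. Each row and each column has at most $\nu$ nonzero entries. Thus $\|G-I\|_2\le\frac12$ and $\|G^{-1}\|_2\le2$. The conditions

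$$(\pi v)(x)=v(x)\quad(x\in\mathcal N_k\setminus X),\qquad\mu_x(\pi v)=\mu_x(v)\quad(x\in X)$$

therefore define a projection onto $\mathcal M_k$. The chains are disjoint and $\sum_m\lambda_m^2\le25/N$ on each of them, so $\sum_x\mu_x(v)^2\le25N^{-1}|v|_Y^2$. This proves (i).

*The kernel.* Let $Z=\mathcal N_j\setminus\big((\mathcal N_k\setminus X)\cup Y\big)$ and

$$U=\operatorname{span}\{\phi_{j,z}:z\in Z\}\subset\ker\pi .$$

For $z\in Z$ define

$$\chi_z=\begin{cases}\psi_z&\text{if }z\notin\mathcal N_k\text{ and }\psi_z\text{ vanishes on }Y,\\ \phi_{j,z}&\text{otherwise.}\end{cases}$$

Each $\chi_z$ vanishes on $(\mathcal N_k\setminus X)\cup Y$, so it lies in $U$. The matrix $(\chi_z(z'))_{z',z\in Z}$ has the form $I+W$, where $W_{z'z}\ne0$ implies $k<k(z)<k(z')\le j$. Hence $W^r=0$. The entries of $W$ lie in $[0,1]$, and the number of nonzero entries in any row or column is $\lesssim1$. It follows that $\|(I+W)^{-1}\|_2\lesssim1$. So the $\chi_z$ form a basis of $U$, and the coefficient vector of $u\in U$ has norm $\lesssim|u|_j$.

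Let $\Psi$ consist of the $\chi_z$ and all the links. A link in $D_x$ vanishes on $\mathcal N_k$ and on the other balls, and it is annihilated by $\mu_x$. Thus $\Psi\subset\ker\pi$.

Now let $w\in\ker\pi$. By Lemma 4.2, exactly one combination $u$ of links agrees with $w$ on $Y$. Its coefficient vector has norm $\lesssim|w|_j$, and hence $|u|_j\lesssim|w|_j$. This is the only combination of links for which $w-u\in U$. Expanding $w-u$ in the $\chi_z$ proves (ii).

*The count.* There are fewer than $N\,\#X$ links. We can have $\chi_z\ne\psi_z$ only if $z\in X$, or if $z\notin\mathcal N_k$ and $\psi_z$ does not vanish on $Y$. At any point, at most $d+1$ nodal functions of each level are nonzero. So there are at most $(1+r(d+1)N)\,\#X$ such nodes, which proves (iii). □

## 5. Optimal bases

We now apply the exchange step in every group of levels. A node is treated once it is $p$ groups old, or as soon as it becomes a point of a chain.

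**5.1. Construction.** Fix $s_0\in(0,1]$. By (4.3), $\theta=10N^{-1/2}$ is at most $10(2/c_3)^{1/2}\eta^{d/2}$. Since $c_3$ does not depend on $r$, we can fix $r$ so large that

$$\theta<\eta^{d/2-s_0}\le1. \tag{5.1}$$

Let $p\ge0$ be an integer and put $Y_0=\emptyset$. Given $Y_\ell\subset\mathcal N_{\ell r}$, choose a closed set $X_\ell\subset\mathcal N_{\ell r}$ with

$$Y_\ell\cup\mathcal N_{(\ell-p)r}\subset X_\ell,\qquad\#X_\ell\le(d+1)\,\#\big(Y_\ell\cup\mathcal N_{(\ell-p)r}\big). \tag{5.2}$$

Proposition 4.3, applied with $k=\ell r$ and $X=X_\ell$, gives $Y_{\ell+1}$, $\pi_\ell$, and $\Psi_{\ell+1}$. Let $\Sigma^{(p)}$ be the associated basis of $\mathcal V$.

**Lemma 5.1.** *These projections satisfy* (A1) *and* (A2) *with constants independent of $p$, and*

$$q(\Sigma^{(p)})\lesssim\eta^{dp}n. \tag{5.3}$$

*Proof.* Assumption (A1) is Proposition 4.3(ii).

To prove (A2), let $v\in\mathcal M_{mr}$. For $\ell\le i\le m$ put

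$$u_i=\pi_i\cdots\pi_{m-1}v,\qquad e_i=|u_i|_{\mathcal N_{\ell r}\cup X_i},$$

where $u_m=v$. By Proposition 4.3(i), for $i<m$,

$$e_i^2\le|u_{i+1}|_{\mathcal N_{\ell r}\setminus X_i}^2+\theta^2|u_{i+1}|_{Y_{i+1}}^2 .$$

The two sets on the right are disjoint subsets of $\mathcal N_{\ell r}\cup X_{i+1}$, so $e_i\le e_{i+1}$. If $i\ge\ell+p$, the first set is empty by (5.2), and $e_i\le\theta e_{i+1}$. Since $e_\ell=|u_\ell|_{\ell r}$ and $e_m\le|v|_{mr}$, (A2) holds with constant one.

For $\ell<p$ the set $X_\ell$ is empty. For $\ell\ge p$, with $X_{-1}=\emptyset$, (5.2) and (4.3) give

$$\#X_\ell\le\tfrac12\eta^{-d}\,\#X_{\ell-1}+C\eta^{-d(\ell-p)}.$$

By induction, $\#X_\ell\le2C\eta^{-d(\ell-p)}$. Summing over $\ell<\lfloor J/r\rfloor$ and using Proposition 4.3(iii), we obtain (5.3). □

**5.2. Main results.** It remains to choose $p$.

**Theorem 5.2.** *In the setting of* §2.1, *let $q$ be an integer with $0\le q<n$. There is a basis $\Sigma$ of $\mathcal V$, consisting of nodal functions, such that*

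$$q(\Sigma)\le q\qquad\text{and}\qquad K(\Sigma)\lesssim\Phi_d\Big(\frac n{q+1}\Big).$$

*Proof.* Take $s_0=1$, and let $C$ be the constant in (5.3). Let $p\ge0$ be the least integer with $C\eta^{dp}n<q+1$. Then $q(\Sigma^{(p)})\le q$ and $\eta^{-dp}\lesssim n/(q+1)$. By Lemmas 5.1 and 3.1,

$$K(\Sigma^{(p)})\lesssim\Big(\sum_{t=0}^p\eta^{-t(d/2-1)}\Big)^2\lesssim\begin{cases}(p+1)^2,&d=2,\\ \eta^{-p(d-2)},&d\ge3.\end{cases}$$

The right side is $\lesssim\Phi_d(n/(q+1))$. □

Taking $q=\lfloor\varepsilon n\rfloor$ and using Lemma 2.1, we obtain the answer to the question of §1.

**Corollary 5.3.** *For every $\varepsilon\in(0,1)$ and every $J$, there is a basis of nodal functions that contains all but at most $\varepsilon n$ of the hierarchical functions and has the following property. For subspace solvers satisfying* (2.5),

$$\kappa(BA)\lesssim\Phi_d(1/\varepsilon),$$

*and, if $\omega_1<2$,*

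$$\|E\|_A^2\le1-\frac{2-\omega_1}{C\,\Phi_d(1/\varepsilon)} .$$

*The constants are independent of $J$ and $\varepsilon$.*

With Jacobi solvers, $B$ is the BPX preconditioner with all but $n$ of its scalar corrections omitted. It can therefore be applied in $O(n)$ operations.

The families $\Psi_\ell$ do not depend on $J$, so the result also has an infinite-dimensional form.

**Theorem 5.4.** *In the setting of* §2.1, *let $s_0\in(0,1]$. There are sets $\Sigma_k\subset\mathcal N_k$, $k\ge0$, such that*

$$\{h_k^{s-d/2}\phi_{k,x}:x\in\Sigma_k,\ k\ge0\}$$

*is a Riesz basis of $\mathcal H^s$ for every $s\in[s_0,1]$, and in particular of $H_0^1(\Omega)$.*

*Proof.* Take $p=0$ and the union of all the $\Psi_\ell$. By (5.1), Lemma 3.1 applies for each $s\in[s_0,1]$, with $\Lambda=1$. It gives the Riesz bounds for finite sums. These sums fill $\bigcup_k\mathcal M_k$, which is dense in $\mathcal H^s$. □

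*Remark* 5.1. The theorem fails for $s=0$, because no nonnegative functions $\varphi_i$ form a Riesz basis of $L^2(\Omega)$; compare Powell and Spaeth [11]. Indeed, let $v_m\to0$ weakly with $|v_m|=1$. Then $(v_m,\varphi_i)^2\le(1,\varphi_i)^2$, and dominated convergence would give $\sum_i(v_m,\varphi_i)^2\to0$.

*Bibliographic comments.* Many stable multilevel bases of linear finite element spaces are known. Among them are the approximate wavelets of Vassilevski and Wang [14] and the three-point wavelets of Stevenson [13]; see also Lorentz and Oswald [8] for bases with small masks. These use linear combinations of several nodal functions. To our knowledge, it has not been shown before that single nodal functions suffice when $d\ge2$.

In the language of frames, Theorem 5.4 says that the BPX frame contains a Riesz basis. A frame of unit vectors need not contain one, as shown by Seip [12] and by Casazza and Christensen [4]. The sparsification theorem of Batson, Spielman, and Srivastava [2] reduces a finite frame to about $(1+\varepsilon)n$ weighted vectors, but its bound degenerates as $\varepsilon\to0$.

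## 6. Lower bounds

We show that Theorem 5.2 is sharp and that, under midpoint refinement, the levels must be grouped. Both facts follow from one inequality.

**6.1. A Hardy inequality.** For a linear functional $f$ on $\mathcal V$ put

$$F_k=\max_{0\ne w\in\mathcal M_k}\frac{f(w)^2}{h_k^{-2}\|w\|^2}.$$

**Lemma 6.1.** *Let $\Sigma$ be spanning, and let $t_0,\ldots,t_J$ be real numbers such that $t_kf$ vanishes on $\mathcal V_k$ for each $k$. Then*

$$\sum_{k=0}^Jt_k^2F_k\lesssim K(\Sigma)\sum_{k=0}^{J-1}(t_{k+1}-t_k)^2F_k .$$

*Proof.* Denote the sum on the left by $S$ and the sum on the right by $S'$. Define $g(v)=\sum_kt_kf((Q_k-Q_{k-1})v)$. For $w\in\mathcal M_i$, summation by parts gives

$$g(w)=t_if(w)-\sum_{k<i}(t_{k+1}-t_k)f(Q_kw).$$

Here $|f(Q_kw)|\le F_k^{1/2}\rho^{i-k}h_i^{-1}\|w\|$. By Young's inequality, for arbitrary $w_i\in\mathcal M_i$,

$$\Big|g\Big(\sum_iw_i\Big)-\sum_it_if(w_i)\Big|^2\lesssim S'\sum_ih_i^{-2}\|w_i\|^2. \tag{6.1}$$

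Choose $w_i$ with $t_if(w_i)=h_i^{-2}\|w_i\|^2=t_i^2F_i$, and let $v=\sum_iw_i$. Then (6.1) gives $|g(v)-S|^2\lesssim S'S$, and $\|v\|_A^2\lesssim S$ by (2.2) and (2.3).

Now apply (6.1) to a decomposition of the same $v$ that satisfies (2.4). The terms $t_if(v_i)$ vanish, so $g(v)^2\lesssim S'K(\Sigma)S$. Since $K(\Sigma)\gtrsim1$, we conclude that $S^2\lesssim K(\Sigma)S'S$. □

**6.2. The number of nonhierarchical functions.** The next theorem does not assume that the selected functions are independent.

**Theorem 6.2.** *In the setting of* §2.1, *let $q$ be an integer with $0\le q<n$. Every spanning selection with $q(\Sigma)\le q$ satisfies*

$$K(\Sigma)\gtrsim\Phi_d\Big(\frac n{q+1}\Big).$$

*Proof.* Let $k\le J$ be the least level with $n_k>q$. Then $n_k\lesssim q+1$, so $\rho^{-d(J-k)}\gtrsim n/(q+1)$. If $k=J$, the claim follows from $K(\Sigma)\gtrsim1$. Assume $k<J$.

Since $n_k>q$, some $x\in\mathcal N_k$ belongs to none of $\Sigma_{k+1},\ldots,\Sigma_J$. The functional $f(v)=v(x)$ then vanishes on $\mathcal V_i$ for $i>k$. By (2.1), $F_i\eqsim h_i^{2-d}$ for $i\ge k$.

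For $d=2$, Lemma 6.1 with $t_i=(i-k)_+$ gives $(J-k)^3\lesssim K(\Sigma)(J-k)$. For $d\ge3$, take $t_i=0$ for $i\le k$ and $t_i=1$ for $i>k$. This gives $h_J^{2-d}\lesssim K(\Sigma)h_k^{2-d}$. In both cases the claim follows. □

*Remark* 6.1. A different diagonal scaling does not help. Let $B'v=\sum_\phi\gamma_\phi(v,\phi)\phi$, where $\phi$ runs over the selected functions and $\gamma_\phi>0$. Then $\gamma_\phi\|\phi\|_A^2\le\lambda_{\max}(B'A)$, so $B'\le\lambda_{\max}(B'A)B$, where $B$ uses Jacobi solvers. Hence $\kappa(B'A)\ge1/\lambda_{\min}(BA)\gtrsim K(\Sigma)$.

**6.3. Bases that reproduce every level.** The bases of §5 satisfy

$$\mathcal V_0+\cdots+\mathcal V_k=\mathcal M_k \tag{6.2}$$

when $k$ is a multiple of $r$. The hierarchical basis satisfies (6.2) for all $k$, and wavelet bases usually have the analogous property. For nodal functions under midpoint refinement, this property rules out optimality.

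**Theorem 6.3.** *In the setting of* §2.1, *assume that each node of $\mathcal N_k\setminus\mathcal N_{k-1}$, $k\ge1$, is the midpoint of an edge of $\mathcal T_{k-1}$. Let $J\ge2$, and let $\Sigma$ be a basis satisfying* (6.2) *for every $k\le J$. Then*

$$K(\Sigma)\gtrsim\begin{cases}(J/\log J)^2,&d=2,\\ h_J^{2-d},&d\ge3.\end{cases}$$

*Proof.* For $k\ge1$ we have $\mathcal M_k=\mathcal M_{k-1}\oplus\mathcal V_k$. The corresponding projection $\hat\pi_k$ onto $\mathcal M_{k-1}$ is interpolation on $Z=\mathcal N_k\setminus\Sigma_k$, and no nonzero function of $\mathcal M_{k-1}$ vanishes on $Z$. We claim that if $v\in\mathcal M_k$ has integer values on $\mathcal N_k$, then $u=\hat\pi_kv$ has integer values on $\mathcal N_{k-1}$.

Form a graph on all vertices of $\mathcal T_{k-1}$, using the edges whose midpoints lie in $Z$. Along each such edge, $u(x)+u(x')$ is an even integer. So it suffices to find one integer value of $u$ in each component.

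- If the component meets $Z\cup\partial\Omega$, such a value is given.
- If the component contains an odd cycle through $x$, the alternating sum of the equations along the cycle shows that $2u(x)$ is an even integer.
- Otherwise the component is bipartite and avoids $Z\cup\partial\Omega$. The function with values $\pm1$ on its two classes and $0$ at all other vertices is then a nonzero element of $\mathcal M_{k-1}$ that vanishes on $Z$, which is impossible.

This proves the claim.

Fix $x_0\in\mathcal N_0$ and let $f(v)=(\hat\pi_1\cdots\hat\pi_Jv)(x_0)$. This functional vanishes on $\mathcal V_k$ for $k\ge1$. For each $k$, the numbers $f(\phi_{k,x})=(\hat\pi_1\cdots\hat\pi_k\phi_{k,x})(x_0)$ are integers. They are not all zero, since $f(\phi_{0,x_0})=1$. Therefore

$$F_k\gtrsim h_k^{2-d}\quad(0\le k\le J),\qquad F_0\lesssim1.$$

Put $K=K(\Sigma)$ and $S_k=\sum_{i=k}^JF_i$. Lemma 6.1 with $t_0=0$ and $t_1=\cdots=t_J=1$ gives $S_0\lesssim K$. This proves the theorem for $d\ge3$.

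For $d=2$, let $R\ge1$ be an integer and take $t_i=\min\{(i-k)_+,R\}$. Lemma 6.1 gives $R^2S_{k+R}\le CKS_k$ whenever $k+R\le J$. With $R=\lceil\sqrt{2CK}\,\rceil$ we have $S_{k+R}\le\frac12S_k$, and so

$$1\lesssim S_J\le2^{-\lfloor J/R\rfloor}S_0\lesssim2^{-J/R}K.$$

Thus $J\lesssim\sqrt K\log(2+K)$, which implies $K\gtrsim(J/\log J)^2$. □

For $d\ge3$, the hierarchical basis therefore has the best possible order among the bases covered by Theorem 6.3. For $d=2$ it is within a factor $O(\log^2J)$ of the best. We do not know whether this factor can be removed.

*Bibliographic comments.* For $q=0$, Theorem 6.2 is the known sharpness of the hierarchical basis estimates; see [17], [9]. The odd cycle argument is the classical one for incidence matrices of graphs. The last step of the proof is analogous to the decay estimates for inverses of band matrices of Demko, Moss, and Smith [6].
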